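# Global maximum likelihood inference in near-linear time for multiaffine networks with a fixed noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihoods with multiaffine variable relations are nonconvex, and NP-hard to maximize for worst-case data. Existing guarantees of global optimality rely on a unique critical point, a small treewidth, or a tight convex relaxation. We show that identifiability is enough on networks of polynomial growth, such as grids of any dimension. If the noise level is below a constant that does not depend on the number $n$ of variables, then the global optimizer can be computed to accuracy $\varepsilon$ in $n^{1+\gamma}\,\mathrm{polylog}(1/\varepsilon)$ operations with high probability. Here $\gamma>0$ is any prescribed number, and the algorithm never returns a wrong answer. The result covers the exact Gaussian likelihood and the smoothed generalized normal likelihoods with exponents in $[1,2]$. It holds even though these likelihoods can have exponentially many local maxima. The method resolves the nonconvex regions of the network scale by scale, until it obtains a box that contains the optimizer and on which the problem is strongly convex.

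## 1 Introduction

Many estimation problems on physical networks involve a large number of unknowns, related locally through sums and products. Brouillon, Dörfler and Ferrari-Trecate (2024) formulate them as Maximum Likelihood Estimation (MLE) with multiaffine residuals and Generalized Normal Distributions (GNDs). They propose an Alternating and Iteratively-Reweighted Least Squares (AIRLS) algorithm, and bound its suboptimality when the likelihood has a single critical point. They suggest that this hypothesis holds for identifiable models, and leave the speed of convergence open.

In high dimensions, the hypothesis can fail at every positive noise level. Large errors occur at a fixed fraction of the nodes, and each of them can create competing local maxima. Example 2 below is an identifiable Gaussian model with exponentially many local maxima, in which AIRLS misses the MLE even when started at the ground truth. Since such regions interact through the rest of the network, they cannot in general be optimized separately. The question is therefore whether the MLE of a large identifiable model can be computed efficiently at all.

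Several lines of work give partial answers. Semidefinite relaxations are tight in a neighborhood of noiseless data (Cifuentes et al., 2022; Rosen et al., 2019). Guzel, McRae and Zhang (2026) obtain global optimality for the angle subproblem of power system state estimation, under a condition on noise and observability. With independent noise of fixed variance, however, the data leave any fixed neighborhood as the network grows. Dense graphs can average out such noise (Bandeira, Boumal and Singer, 2017), but graphs of bounded degree cannot. Structural algorithms need sparsity conditions of treewidth type (Bienstock and Muñoz, 2018; Khajavirad, 2026), whereas a planar grid already has treewidth of order $\sqrt n$.

The closest results concern decay of correlations. Shin, Anitescu and Zavala (2022) prove that sensitivity decays with the distance, near a given regular local solution. Gamarnik, Goldberg and Weber (2014) obtain approximation schemes for discrete networks with random rewards, under conditions such as weak coupling. To our knowledge, no polynomial-time guarantee was known for the continuous problem studied here, even for Gaussian noise on a planar grid.

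This paper makes three contributions. First, we give an algorithm whose output is globally optimal for every data set on which it stops (Theorem 1). Second, we prove that it stops in near-linear time below a noise threshold that does not depend on $n$ (Theorem 2). Third, we deduce that AIRLS, run in the box found by the algorithm, converges linearly to the global optimum. We also treat models with shared parameters.

The induction on scales is adapted from Anderson localization (Fröhlich and Spencer, 1983; von Dreifus and Klein, 1989) and from the sparse error hierarchies of Gács (2001). It requires two estimates on nonconvex optimizers. Lemma 6 plays the role of the estimate of Wegner (1981), and is a continuous relative of the isolation bounds of Beier and Vöcking (2006). Lemma 9 counts near-optimal solutions using the change of variables of Minty (1962), as applied to general costs by McCann, Pass and Warren (2012).

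Section 2 states the problem, and Section 3 presents the algorithm and the main theorems. Sections 4 and 5 prove them. Section 6 gives applications and Section 7 concludes.

### 1.1 Preliminaries and notations

Let $V=\{1,\dots,n\}$ and $X=[-1,1]^V$. For $A\subset V$, the vector $u_A$ equals $u$ on $A$ and zero elsewhere. The norm $\|\cdot\|$ is Euclidean.

A polynomial is *multiaffine* if it is affine in each scalar variable. We consider multiaffine functions $g_1,\dots,g_M$, where $g_h$ depends on the variables in a nonempty *scope* $S_h\subset V$. Two variables, also called sites, are adjacent if they share a scope. The set of sites within distance $m$ of $A$ is $B(A,m)$. We write
$$\partial A=B(A,1)\setminus A,\qquad \mathcal F(A)=\{h:S_h\cap A\ne\emptyset\}.$$

Arithmetic operations, comparisons and evaluations of elementary functions have unit cost. We use two standard facts.

- The ellipsoid method minimizes a convex function on an $m$-dimensional box to accuracy $t$ with $\mathrm{poly}(m)\log(2+\omega/t)$ operations and evaluations of the function and its gradient. Here $\omega$ is the oscillation of the function (Nemirovski and Yudin, 1983).
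- Let $\psi:\mathbb R\to\mathbb R$ be monotone with total variation $\omega$. The set of $y$ such that $|\psi(y')-\psi(y)|\ge\beta|y'-y|$ for some $y'\neq y$ has measure $O(\omega/\beta)$. This is the Hardy–Littlewood maximal inequality.

## 2 Problem statement

An unknown $x^\star\in X$ is observed through
$$y_h=g_h(x^\star)+\sigma\xi_h,\qquad h=1,\dots,M, \tag{1}$$
where $0<\sigma\le1$. The $\xi_h$ are independent GND variables with densities proportional to $e^{-|\xi|^{q_h}}$, where $q_h\in[1,2]$. Other bounded ranges and unequal noise scales are absorbed by rescaling. Let $q=\max_hq_h$, and call $h$ *leading* if $q_h=q$.

**Assumption 1 (Network).** There are $\Delta,d\ge1$ with the following properties. Every scope has at most $\Delta$ sites, and every site lies in at most $\Delta$ scopes. The coefficients of each $g_h$ are bounded by $\Delta$. Finally, $|B(v,m)|\le\Delta(1+m)^d$ for all $v$ and $m$.

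**Assumption 2 (Stable identifiability).** There is $\mu>0$ such that
$$\sum_{h\text{ leading}}\big(g_h(x)-g_h(x')\big)^2\ge\mu^2\|x-x'\|^2\qquad\text{for all }x,x'\in X .$$

When all exponents agree, Assumption 2 is the quantitative form of the injectivity of $g$. It implies that the Jacobian $J$ of the leading functions satisfies $J^\top J\succeq\mu^2I$ on $X$. From now on, $C$ denotes a constant that depends only on $\Delta,d,\mu$ and may change from line to line.

With residuals $r_h(x)=g_h(x)-y_h$, the negative log-likelihood is $G(x)=\sum_h|r_h(x)/\sigma|^{q_h}$ up to a constant. Following Brouillon et al. (2024), we fix $\alpha\in(0,1]$ and seek
$$\hat x\in\arg\min_{x\in X}\hat G(x),\qquad \hat G(x)=\sum_{h}\Big(\frac{r_h(x)^2}{\sigma^2}+\alpha\Big)^{q_h/2}. \tag{2}$$
For Gaussian noise, $\hat x$ is exactly the MLE. In general, $G\le\hat G\le G+\sum_h\alpha^{q_h/2}$. Hence $\hat x$ satisfies the suboptimality bound that they obtain under the unique critical point hypothesis.

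**Example 1 (Identifiable networks).** Under Assumption 1 and with a common exponent, Assumption 2 holds whenever each $x_v$ is a uniformly Lipschitz function of the $g_h$ within a bounded distance of $v$. One case is errors-in-variables smoothing for multiaffine dynamics on a lattice, with measured states and additive inputs. Another is a grid with voltages in $[0.9,1.1]$, where products of adjacent voltages are measured and every node is within a bounded distance of a direct voltage measurement.

**Example 2 (Many local optima).** Take $n/2$ pairs $(s,t)$, each observed through $s$, $t$ and $st$ with Gaussian noise, and let $x^\star=0$. For every $\sigma>0$ there is $b>0$ such that, with probability at least $1-e^{-bn}$, problem (2) has at least $2^{bn}$ local minima. On the same event, box-constrained AIRLS started at $x^\star$ does not converge to $\hat x$.

**Example 3 (Worst-case data).** For arbitrary $y$, problem (2) is NP-hard under Assumptions 1 and 2, even with bilinear $g_h$, all $q_h=2$, and $d=3$.

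Examples 2 and 3 are verified in the Appendix.

We work with the rescaled objective
$$f=\sigma^q\hat G=\sum_h\rho_h(r_h),\qquad \rho_h(r)=\sigma^{q-q_h}(r^2+\alpha\sigma^2)^{q_h/2},$$
and set $K=2/(\alpha\sigma)$. We have $0\le\rho_h(r)\le|r|^q+\sigma^q$, and $\rho_h(r)\ge|r|^q$ for leading $h$. Differentiation gives
$$K^{-3}(1+|r|)^{-3}\le\rho_h''(r)\le K,\qquad|\rho_h'(r)|\le C(1+|r|),\qquad|\rho_h'''(r)|\le CK^2. \tag{3}$$
Since the $g_h$ are multiaffine, the following bound holds on $X$ whatever the data:
$$\partial^2_{vv}f=\sum_h\rho_h''(r_h)(\partial_vg_h)^2\le CK. \tag{4}$$
Besides independence, we use only three properties of the observations. With $\pi_h$ the density of $y_h$,
$$\pi_h(y)\le CKe^{-|y|},\quad|(\log\pi_h)'(y)|\le CK^2(1+|y|),\quad\mathbb P(|r_h(x^\star)|>t)\le Ce^{-t/\sigma}. \tag{5}$$

## 3 Multiscale domain reduction algorithm

The condition on the noise level is
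$$\sigma\log^{2d+1}K\le c_0\tau_*,\qquad\tau_*=\max\{q-1,(\alpha\sigma^2)^{1/3}\}, \tag{6}$$
where $c_0>0$ is a small constant. **It does not involve $n$.** For each fixed $\alpha$, it holds for all small $\sigma$. For fixed $q>1$, it allows $\alpha$ to be smaller than any power of $\sigma$.

The algorithm uses the parameters
$$\tau=c_1\tau_*,\qquad\tau_1=c_2\tau,\qquad R=\lceil C_1\log K\rceil,$$
$$L_0=K^8,\qquad L_{k+1}=L_k^{5/4},\qquad p_k=e^{-\log^2L_k},\qquad\eta_k=p_k^2,$$
together with $\lambda_0=1/K$ and $\lambda_k=\eta_k^2$ for $k\ge1$. The constants $c_1,c_2\le1\le C_1,C_2$ depend only on $\Delta,d,\mu$ and are fixed in Section 4.

The constant $c_0$ is chosen last. When it is small, (6) gives $1/K\le\sigma\le\tau_1$ and makes $K$ as large as needed. We therefore use freely that
$$L_k^{C}\ll p_k^{-1/C}\qquad\text{and}\qquad e^{-L_k^{1/6}}\ll p_k^{C}.$$

The algorithm maintains a box $D_k=\prod_vI_v$ and a set $U_k$ of *unresolved* sites. It also records *patches*, which are sets of sites on which convexity has been verified.

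**Algorithm 1.**

1. *Stage 0.* For each $v$, search a grid of mesh $\tau_1/C$ on the variables in $B(v,R+1)$ for a point $x^\circ$ with $|r_h(x^\circ)|\le\tau_1$ for all $h\in\mathcal F(B(v,R))$. If there is one, set $I_v=[-1,1]\cap[x_v^\circ-C_2\tau_1,\,x_v^\circ+C_2\tau_1]$. Otherwise set $I_v=[-1,1]$. This defines $D_0$.
2. Let $U_0$ be the set of $v$ such that $\max_{D_0}|r_h|>\tau$ for some $h\in\mathcal F(\{v\})$. These maxima are attained at corners. Call $V\setminus U_0$ the patch of level 0.
3. *Stage $k+1$, while $U_k\neq\emptyset$.* Put $\ell=L_k$, $L=L_{k+1}$ and $\eta=\eta_{k+1}$. Call $c\in U_k$ *isolated* if $U_k\cap B(c,L/2)\subset B(c,2\ell)$. Run the local test below at every isolated $c$. Then apply the updates of all successful tests to obtain $D_{k+1}$ and $U_{k+1}$.
4. *Output, once $U_k=\emptyset$.* Let $m=\lceil\log_2(4/\varepsilon)\rceil$. For each $v$, minimize $f$ on $D_k$ with the variables outside $B(v,m(L_k+1))$ frozen at the midpoints of their intervals. Return coordinate $v$ of the minimizer, to accuracy $\varepsilon/2$.

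**Local test at $c$.** Define
$$\Omega=U_k\cap B(c,2\ell),\qquad A=B(c,L/4),\qquad\Lambda=B(c,L/2).$$
For $a\in\prod_{v\in\Omega}I_v$, let $x(a)$ minimize $f$ over the points of $D_k$ that equal $a$ on $\Omega$ and equal the midpoints outside $\Lambda$. Put $\Phi(a)=f(x(a))$ and $\Phi_*=\min_a\Phi(a)$. We will show that $x(a)$ solves a strongly convex problem. The terms with $h\notin\mathcal F(\Lambda)$ are constant and are omitted from the computation.

- **T1.** Fail if $|y_h|>L$ for some $h\in\mathcal F(\Lambda)$.
- **T2.** Start from the single cell $\prod_{v\in\Omega}I_v$. In round $j=0,1,\dots$, put $\delta_j=2^{1-j}$ and $t_j=K^2|\Omega|\delta_j^2$. Evaluate $\Phi$ to accuracy $t_j$ at the corners of the current cells. Keep the cells having a corner whose computed value is within $4t_j$ of the smallest one in this round. Stop if $\delta_j\le\eta^{20}$. Otherwise bisect the kept cells in every coordinate.
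- **T3.** Fail unless the union of the last kept cells has diameter at most $\eta^{15}$. Choose one of their corners $\bar a$, and compute $\bar x\in D_k$ with $\|\bar x-x(\bar a)\|\le\eta^{12}$.
- **T4.** Let $Z=\{v\in A:|\partial_vf(\bar x)|>\eta^6\}$. Fail unless the principal submatrix of $\nabla^2f(\bar x)$ on $A\setminus Z$ is at least $3\eta^2I$.
- **Update.** Intersect $I_v$ with $[\bar x_v-\eta^{10},\bar x_v+\eta^{10}]$ for $v\in B(A,1)$, and with $\{-\operatorname{sgn}\partial_vf(\bar x)\}$ for $v\in Z$. Remove $\Omega$ from the unresolved set. Record $A$ as a patch of level $k+1$ with center $c$.

All choices are made by deterministic rules that use only the local information just described.

**Theorem 1 (Correctness).** *Let Assumptions 1 and 2 hold, and let (6) hold with $c_0$ small enough. For every $y\in\mathbb R^M$, each box $D_k$ contains all global minimizers of (2). If $U_k=\emptyset$, then $f$ is $\lambda_k$-strongly convex on $D_k$, the minimizer $\hat x$ is unique, and the output is within $\varepsilon$ of $\hat x$ in every coordinate.*

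**Theorem 2 (Running time).** *For every $\gamma>0$ there is $c_0=c_0(\Delta,d,\mu,\gamma)>0$ such that the following holds under Assumptions 1 and 2 and condition (6). For all $n$, all $x^\star\in X$ and all $\nu,\varepsilon\in(0,1)$, with probability at least $1-\nu$ over the observations (1), Algorithm 1 stops after at most*
$$C'\,(n/\nu)^{1+\gamma}\log^C(2/\varepsilon)$$
*operations, at a stage $k$ with $\lambda_k\ge\min\{1/K,(\nu/2n)^7\}$. The constant $C'$ depends only on $\Delta,d,\mu,\gamma,\sigma,\alpha$.*

## 4 Correctness of the domain reduction

### 4.1 The initial stage

The first two lemmas use the hole-filling iteration of Widman (1971).

**Lemma 1.** *There is $\theta\in(0,1)$, depending only on $\Delta,d,\mu$, with the following property. Let $x,x'\in X$, $u=x-x'$ and $z=g(x)-g(x')$. For every $A\subset V$ and every integer $m\ge1$,*
$$\|u_A\|^2\le C\sum_{h\in\mathcal F(B(A,m))}z_h^2+\theta^m\|u_{B(A,m)}\|^2 . \tag{7}$$
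*Moreover,*
$$\sum_v|u_v|^q\le C\sum_{h\text{ leading}}|z_h|^q. \tag{8}$$

*Proof.* Put $A_i=B(A,i)$ and $E_i=\|u_{A_i}\|^2$. Let $Y_i$ be the sum of $z_h^2$ over the leading $h$ with $S_h\subset A_i$. Apply Assumption 2 to $x'+u_{A_i}$ and $x'$. A scope that meets both $A_i$ and its complement does not meet $A_{i-1}$. Hence
$$\mu^2E_i\le Y_i+C(E_i-E_{i-1}),$$
which gives $E_{i-1}\le\theta E_i+CY_i$. Iterating, we get $E_0\le\theta^mE_m+C\sum_{i=1}^m\theta^{i-1}Y_i$. This proves (7).

With $A=\{v\}$ and $m\to\infty$, the same inequality gives
$$u_v^2\le C\sum_{h\text{ leading}}\theta^{\operatorname{dist}(v,S_h)}z_h^2 .$$
Raise this to the power $q/2\le1$ and sum over $v$. Polynomial growth gives $\sum_v\theta^{\operatorname{dist}(v,S_h)/2}\le C$, and (8) follows. ∎

**Lemma 2.** *After increasing $\theta<1$ if necessary, every global minimizer $\hat x$, every $x^\circ\in X$ and every integer $m\geq 1$ satisfy*
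$$|\hat x_v-x_v^\circ|^q\le C\!\!\sum_{h\in\mathcal F(B(v,m))}\!\!\theta^{\operatorname{dist}(v,S_h)}\big(|r_h(x^\circ)|^q+\sigma^q\big)+C\theta^{m/2}.$$

*Proof.* Let $u=\hat x-x^\circ$ and $B_i=B(v,i)$. Put
$$E_i=\sum_{w\in B_i}|u_w|^q,\qquad Y_i=\sum_{h\in\mathcal F(B_i)}\big(|r_h(x^\circ)|^q+\sigma^q\big).$$
On the scopes that meet $B_i$, the point $\hat x-u_{B_i}$ differs from $x^\circ$ only on $\partial B_i$. The inequality $f(\hat x)\le f(\hat x-u_{B_i})$ therefore gives
$$\sum_{h\in\mathcal F(B_i)\text{ leading}}|r_h(\hat x)|^q\le C(Y_i+E_{i+1}-E_i).$$
On the same scopes, $x^\circ+u_{B_i}$ differs from $\hat x$ only on $\partial B_i$. Applying (8) to $x^\circ+u_{B_i}$ and $x^\circ$, we obtain $E_i\le C(Y_i+E_{i+1}-E_i)$. Thus $E_i\le\theta(E_{i+1}+Y_i)$. Iterate, and use $\theta^mE_m\le C\theta^m(1+m)^d\le C\theta^{m/2}$. ∎

We fix $C_1$ so that $\theta^{R/2}\le K^{-5}$.

**Lemma 3.** *The constants $C_2,c_1,c_2$ can be chosen so that the following hold.*

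*(a) $D_0$ contains all global minimizers, and its sides have length at least $1/K$.*

*(b) If $|r_h(x^\star)|\le\tau_1/2$ for all $h\in\mathcal F(B(v,R+1))$, then $v\notin U_0$.*

*(c) If $x\in D_0$ and $u$ vanishes on $U_0$, then $u^\top\nabla^2f(x)u\ge2\lambda_0\|u\|^2$.*

*Proof.* Since $1/K\le\sigma\le\tau_1$, Lemma 2 with $m=R$ gives $|\hat x_v-x^\circ_v|\le C_2\tau_1$ for every $x^\circ$ that meets the search criterion at $v$. This proves (a).

In case (b), the search succeeds at every $w\in B(v,1)$, by rounding $x^\star$ to the grid. The point $x^\star$ itself also meets the criterion. Hence $I_w$ lies within $3C_2\tau_1$ of $x^\star_w$. The residuals involving $v$ are then at most $C\tau_1$ on $D_0$, which is at most $\tau$ for small $c_2$.

In case (c), only residuals with $|r_h|\le\tau$ contribute. For these, $|\rho_h'|\le C\tau^{q-1}$. If $h$ is also leading, then with $a=\alpha\sigma^2\le\tau^2$,
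$$\rho_h''(r)=q(r^2+a)^{q/2-2}\big((q-1)r^2+a\big)\ge\frac{\tau^{q-1}}4\max\Big\{\frac{q-1}\tau,\frac a{\tau^3}\Big\}\ge\frac{\tau^{q-1}}{4c_1}.$$
Consequently,
$$u^\top\nabla^2f\,u=\sum_h\rho_h''\,(\nabla g_h^\top u)^2+\sum_h\rho_h'\,u^\top\nabla^2g_h\,u\ge\tau^{q-1}\Big(\frac{\mu^2}{4c_1}-C\Big)\|u\|^2 .$$
Since $\tau^{q-1}\ge1/K$, a small $c_1$ gives (c). ∎

### 4.2 From convex patches to a convex problem

Call a vector *admissible* if it vanishes wherever the current interval $I_v$ is a single point. Put $b_0=K^2$ and $b_j=L_j^2$ for $j\ge1$. The algorithm preserves the following invariant.

**Invariant $(\mathrm I_k)$.** The box $D_k$ contains all global minimizers. For each $x\in D_k$ and each patch $P$ of level $j\le k$, the matrix $H=\nabla^2f(x)$ satisfies
$$u^\top Hu\ge2\lambda_j\|u\|^2\ \text{ for admissible }u=u_P,\qquad|H_{vw}|\le b_j\ \text{ for }v\in P,\ w\ne v. \tag{9}$$

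Lemma 3 and (3) give $(\mathrm I_0)$. Until the proof of Theorem 1, we assume $(\mathrm I_k)$.

Let $\mathcal M_k$ be the set of symmetric matrices that vanish between sites at distance greater than one and satisfy (9) with $\lambda_j$ in place of $2\lambda_j$. It contains all averages of Hessians over $D_k$.

We say that $u$ is a *subsolution* at $w$ if $u_w(Hu)_w\le0$. Suppose that $x,x'\in D_k$ both satisfy the first-order optimality condition for coordinate $w$ on $I_w$. Adding the two conditions shows that $x-x'$ is a subsolution at $w$, where $H$ is the average of $\nabla^2f$ on the segment $[x,x']$.

**Lemma 4 (Decay).** *Let $H\in\mathcal M_k$ and let $u$ be admissible. Suppose that $u$ is a subsolution on $B(v,L_k)$ and vanishes on $U_k\cap B(v,L_k)$. Then*
$$|u_v|\le\tfrac12\|u_{B(v,L_k+1)}\|_\infty .$$

If the hypotheses hold on $B(v,m(L_k+1))$, the lemma can be applied $m$ times, which gives a factor $2^{-m}$.

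*Proof.* Suppose that $u$ is a subsolution on a set $T$, and that $u_T$ is supported in a patch of level $j$. Then
$$\lambda_j\|u_T\|^2\le u_T^\top Hu_T\le-u_T^\top Hu_{\partial T}\le Cb_j\|u_T\|\,\|u_{\partial T}\|. \tag{10}$$
We prove the statement with $(U_j,L_j)$ in place of $(U_k,L_k)$, by induction on $j\le k$.

For $j=0$, put $E_i=\|u_{B(v,i)}\|^2$. By (10), $E_i\le K^7(E_{i+1}-E_i)$ for $i\le L_0$. Hence
$$u_v^2\le(1+K^{-7})^{-\lfloor L_0\rfloor}\,|B(v,L_0)|\,\|u_{B(v,L_0)}\|_\infty^2 .$$
This suffices because $L_0=K^8$.

Now pass from $\ell=L_j$ to $L=L_{j+1}$. If $B(v,\ell)$ does not meet $U_j\setminus U_{j+1}$, the induction hypothesis applies directly.

Otherwise, $v$ is within distance $3\ell$ of the center $c$ of a patch $A$ of level $j+1$. The annulus $B(c,L/2)\setminus B(c,2\ell)$ lies in $B(v,L)$ and does not meet $U_j$. For each $w\in\partial A$, it contains $B(w,m(\ell+1))$ with $m=\lfloor L^{1/5}/10\rfloor$. The induction hypothesis gives $|u_w|\le2^{-m}\|u_{B(v,L+1)}\|_\infty$. By (10) with $T=A$,
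$$|u_v|\le L^C\lambda_{j+1}^{-1}2^{-m}\|u_{B(v,L+1)}\|_\infty ,$$
and the prefactor is at most $1/2$. ∎

Every site outside $U_k$ belongs to a patch. Let $\kappa_v$ be the smallest $\lambda_j$ among the patches containing $v$, and put $\kappa_v=0$ on $U_k$.

**Corollary 1.** *Let $H$ be an average of Hessians over $D_k$. If $u$ is admissible and vanishes on $U_k$, then*
$$u^\top Hu\ge\sum_v\kappa_vu_v^2\ge\lambda_k\|u\|^2 .$$

*Proof.* By (9), $H'=H-\operatorname{diag}(\kappa)$ belongs to $\mathcal M_k$. Suppose that its principal submatrix on the resolved sites with nontrivial intervals has a negative eigenvalue. Extend a corresponding eigenvector by zero. The result is a subsolution for $H'$ at every site, and it vanishes on $U_k$. This contradicts Lemma 4 at a site where its modulus is largest. ∎

In particular, the problems defining $x(a)$ are strongly convex.

### 4.3 Soundness of the local test

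Consider an isolated site $c$ that passes T1, and put $\zeta=e^{-L^{1/6}}$. By (3), the terms of $f$ indexed by $\mathcal F(\Lambda)$ have derivatives up to order three bounded by $L^C$.

**Lemma 5.** *Let $\hat x$ be a global minimizer, let $\hat a$ be its restriction to $\Omega$, and put $x^a=x(a)_A+\hat x_{V\setminus A}$. Then*
$$f(x^a)-f(\hat x)\le\Phi(a)-\Phi_*+\zeta,\qquad\Phi(\hat a)\le\Phi_*+\zeta, \tag{11}$$
$$\|(x(a)-\hat x)_{B(A,1)}\|\le\eta^{-3}(\|a-\hat a\|+\zeta). \tag{12}$$

*Proof.* The vector $u=x(a)-\hat x$ is a subsolution on $\Lambda\setminus\Omega$, which does not meet $U_k$. By Lemma 4,
$$|u_w|\le2^{1-\lfloor L^{1/5}/10\rfloor}\qquad\text{whenever }|\operatorname{dist}(c,w)-L/4|\le1 .$$
This shell contains every scope that meets both $A$ and its complement. With $\tilde x=\hat x_A+x(a)_{V\setminus A}$, it follows that
$$|f(x^a)+f(\tilde x)-f(x(a))-f(\hat x)|\le\zeta .$$
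Since $f(\tilde x)\ge\Phi(\hat a)$, we obtain
$$0\le f(x^a)-f(\hat x)\le\Phi(a)-\Phi(\hat a)+\zeta .$$
This gives the first part of (11). Taking $a$ to minimize $\Phi$ gives the second.

For $u'=u_{A\setminus\Omega}$, Corollary 1 and the subsolution property give
$$\lambda_k\|u'\|^2\le L^C\|u'\|\,(\|u_\Omega\|+\|u_{\partial A}\|).$$
Since $\lambda_k\ge\eta^2$, this proves (12). ∎

We next examine T2. By (4), any $a$ in a cell of round $j$ can be rounded, one coordinate at a time, to a corner $a'$ with $\Phi(a')\le\Phi(a)+t_j$. Also $\zeta\le t_j$. Induction on $j$ gives two properties.

- **(B1)** Every $a$ with $\Phi(a)\le\Phi_*+\zeta$ stays in a kept cell. Indeed, its rounding has computed value at most $\Phi_*+3t_j$, and all computed values are at least $\Phi_*-t_j$.
- **(B2)** Every cell kept in round $j$ has a corner $a$ with $f(x^a)\le f(\hat x)+8t_j$. Indeed, the smallest computed value is at most $\Phi_*+2t_j$. Hence the cell has a corner with $\Phi(a)\le\Phi_*+7t_j$, and (11) applies.

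*Proof of Theorem 1.* Assume $(\mathrm I_k)$ and consider a test that passes T3. By (11) and (B1), $\|\bar a-\hat a\|\le\eta^{15}$ for every global minimizer $\hat x$. Then (12) gives
$$\|(\bar x-\hat x)_{B(A,1)}\|\le\eta^{10}. \tag{13}$$
For $v\in Z$, the derivative $\partial_vf(\hat x)$ is therefore nonzero and has the sign of $\partial_vf(\bar x)$. Optimality forces $\hat x_v=-\operatorname{sgn}\partial_vf(\bar x)$. Thus the updates retain every global minimizer.

After a successful test, admissible vectors vanish on $Z$. On $D_{k+1}$, the Hessian block on $A$ is within $L^C\eta^{10}\le\eta^2$ of its value at $\bar x$. Hence T4 gives the first part of (9) for the new patch, and T1 with (3) gives the second. Older patches remain valid because the box only shrinks. This proves $(\mathrm I_{k+1})$.

If $U_k=\emptyset$, Corollary 1 gives strong convexity on $D_k$, and uniqueness follows. In the output step, the difference between the local minimizer and $\hat x$ is a subsolution on $B(v,m(L_k+1))$. By Lemma 4, its value at $v$ has modulus at most $2^{1-m}\le\varepsilon/2$. ∎

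## 5 Running time for random observations

We write $f_y$ to display the data, and call $x$ *$t$-optimal* for $y$ if $f_y(x)\le\min_Xf_y+t$. Let $x$ be $t$-optimal for $y$, and let $x'$ be $t'$-optimal for $y'$. Then
$$f_y(x')+f_{y'}(x)-f_y(x)-f_{y'}(x')\ge-t-t'.$$
Writing each mixed difference as a double integral of $\rho_h''$, we obtain
$$\sum_h\omega_h\big(g_h(x')-g_h(x)\big)(y_h'-y_h)\ge-t-t'. \tag{14}$$
Here $\omega_h$ is an average of $\rho_h''(z-\tilde y)$, with $z$ between $g_h(x)$ and $g_h(x')$, and $\tilde y$ between $y_h$ and $y'_h$.

### 5.1 Nondegeneracy of the global minimizer

The next lemma concerns the original problem on $X$. This avoids conditioning on the random boxes $D_k$.

**Lemma 6.** *Fix $c\in V$ and $k\ge1$, and put $L=L_k$, $\eta=\eta_k$. With probability at least $1-L^C\eta$, the following hold for every global minimizer $\hat x$.*

*(a) For all $h\in\mathcal F(B(c,3L))$, we have $|y_h|\le L$ and*
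$$f(x)-f(\hat x)\ge\eta\big(g_h(x)-g_h(\hat x)\big)^2\qquad\text{for all }x\in X.$$

*(b) If $v\in B(c,L)$ and $|\hat x_v|=1$, then $|\partial_vf(\hat x)|>\eta^5$.*

*Proof.* (a) Fix $h$ and condition on the other observations. By (14), the set of optimal values of $g_h$ is nondecreasing in $y_h$. It is therefore a single point outside a countable set. Let $\psi(y_h)$ be a selection from it, so that $\psi$ is monotone with total variation at most $C$.

Let $\omega_0=L^{-C}$ be a lower bound for $\rho_h''$ on the residuals that can occur when $|y_h|\le L+1$. Suppose that $|y_h|\le L$ and that some $x$ violates the inequality. Put
$$s=g_h(x)-\psi(y_h)\ne0,\qquad y_h'=y_h+2\eta s/\omega_0 .$$
Apply (14) with $t=\eta s^2$ and $t'=0$. It gives $\operatorname{sgn}(s)\,(g_h(x)-\psi(y_h'))\le|s|/2$. Hence
$$|\psi(y_h')-\psi(y_h)|\ge\frac{|s|}2=\frac{\omega_0}{4\eta}|y_h'-y_h| .$$
By the maximal inequality, such $y_h$ form a set of measure at most $L^C\eta$. The density bound in (5) and a union bound over $h$ prove (a).

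(b) We show that, locally in the space of data, the exceptional set is thin in one direction. Fix $v\in B(c,L)$ and treat the case $\hat x_v=1$. The other sign is identical.

Put $B=B(v,L)$ and $\zeta=e^{-L^{1/6}}$. When (a) holds, (7) with $m=\lfloor L\rfloor$ gives
$$\|(x-\hat x)_B\|^2\le L^C\eta^{-1}\big(f(x)-f(\hat x)\big)+\zeta^2\qquad\text{for all }x\in X. \tag{15}$$
Let $E$ be the set of data for which (a) holds and some minimizer has $\hat x_v=1$ and $|\partial_vf(\hat x)|\le\eta^5$. Condition on the observations outside $\mathcal F'=\mathcal F(B(v,L-1))$, and tile $\mathbb R^{\mathcal F'}$ by cubes of side $\eta^3$. Let $Q$ be a cube containing some $y^0\in E$, with minimizer $x^0$.

*Step 1: minimizers move little on $Q$.* Let $x$ be a minimizer for $y\in Q$. The function $f_{y^0}-f_y$ depends only on the variables in $B$, and it is $L^C\eta^3$-Lipschitz. Hence
$$f_{y^0}(x)-f_{y^0}(x^0)\le L^C\eta^3\|(x-x^0)_B\| .$$
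By (15),
$$\|(x-x^0)_B\|\le L^C\eta^2. \tag{16}$$

*Step 2: a direction that acts almost only on $v$.* Let $J$ be the leading Jacobian at $x^0$, so that $\mu^2I\preceq J^\top J\preceq CI$. Let $e_v$ be the coordinate vector. As in Demko, Moss and Smith (1984), we approximate the inverse by a polynomial:
$$w=C^{-1}\sum_{i=0}^{\lfloor L\rfloor-1}(I-J^\top J/C)^ie_v .$$
This vector is supported in $B(v,L-1)$. It satisfies $\|w\|\le\mu^{-2}$ and $\|J^\top Jw-e_v\|\le\zeta$. Define
$$\chi_h=\frac{(Jw)_h}{\rho_h''(g_h(x^0)-y_h^0)}$$
for leading $h$, and $\chi_h=0$ otherwise. Then $\chi$ is nonzero, is supported in $\mathcal F'$, and has norm at most $L^C$.

*Step 3: $E\cap Q$ is thin in the direction $\chi$.* Let $y$ and $y'=y+s\chi$ lie in $E\cap Q$. Let $x,x'$ be minimizers as in the definition of $E$, and put $\varphi=f_y-f_{y'}$. By (3), (16) and the choice of $\chi$,
$$\|\nabla\varphi-se_v\|\le|s|L^C\eta^2\qquad\text{on the segment }[x,x'].$$
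Put $\varrho=\|(x'-x)_B\|$. Since $x'_v=x_v$,
$$f_y(x')-f_y(x)\le\varphi(x')-\varphi(x)\le|s|L^C\eta^2\varrho .$$
By (15), $\varrho\le|s|L^C\eta+\zeta$. Therefore
$$\frac{|s|}2\le|\partial_v\varphi(x')|\le|\partial_vf_y(x)|+|\partial_vf_{y'}(x')|+L^C\varrho\le3\eta^5+\frac{|s|}4,$$
and so $|s|\le12\eta^5$.

Every line parallel to $\chi$ thus meets $E\cap Q$ in a set of diameter at most $L^C\eta^5$. The projection of $Q$ on $\chi^\perp$ has volume at most $|\mathcal F'|\,\eta^{-3}\operatorname{vol}(Q)$. Hence $E$ occupies a fraction at most $L^C\eta^2$ of $Q$. By (5), the joint density varies by a factor at most 2 on $Q$. Summing over the cubes gives $\mathbb P(E)\le L^C\eta^2$. A union bound over $v$ completes the proof. ∎

### 5.2 Sparsity of the unresolved sites

**Lemma 7.** *For all $v$ and $k$, $\mathbb P(v\in U_k)\le p_k$. For sites at mutual distances greater than $2L_k$, these events are independent.*

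*Proof.* The interval and the status of $v$ at stage $k$ depend only on the $y_h$ with $S_h\subset B(v,L_k)$. This is clear for $k=0$. It propagates because stage $k+1$ at $v$ reads only states and data within distance $3L_{k+1}/4+2$. Independence follows.

By Lemma 3(b), (5) and (6),
$$\mathbb P(v\in U_0)\le CR^de^{-\tau_1/(2\sigma)}\le\exp(-\Xi\log^{2d+1}K), \tag{17}$$
where $\Xi\to\infty$ as $c_0\to0$. This is at most $p_0$.

Now let $L=L_{k+1}$ and $\eta=\eta_{k+1}$. We claim that the test at an isolated $c\in U_k$ succeeds on the event of Lemma 6 at this scale. Step T1 passes. Lemma 6(a) and Assumption 2 give
$$f(x)-f(\hat x)\ge L^{-C}\eta\|x-\hat x\|^2\qquad\text{if }x=\hat x\text{ outside }A. \tag{18}$$
By (B2), every cell kept in the last round has a corner $a$ with $\|a-\hat a\|^2\le L^C\eta^{39}$. Hence T3 passes and (13) holds.

By Lemma 6(b) and (13), every $v\in A$ with $|\hat x_v|=1$ belongs to $Z$. The coordinates of $\hat x$ in $A\setminus Z$ are therefore interior. Then (18) bounds the corresponding block of $\nabla^2f(\hat x)$ below by $L^{-C}\eta I$. By (13), T4 passes, which proves the claim.

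If $v\in U_{k+1}$, then either $v$ was not isolated in $U_k$ or its test failed. By induction and independence,
$$\mathbb P(v\in U_{k+1})\le L^Cp_k^2+L^C\eta=L^C\big(p_{k+1}^{32/25}+p_{k+1}^2\big)\le p_{k+1}.\qquad∎$$

The cost of a test is exponential in $|\Omega|$. The next lemma shows that large sets $\Omega$ are rare enough to compensate.

**Lemma 8.** *Fix $C_3>0$, $\beta\in(0,1)$ and $\Gamma\ge2d+2$. If $c_0$ is small enough, then for all $c$ and $k$,*
$$\sum_{\emptyset\ne\Omega\subset B(c,2L_k)}K^{C_3R^d|\Omega|}\;\mathbb P(\Omega\subset U_k)^\beta\le L_k^{-\Gamma/2}.$$

*Proof.* The set $\Omega$ contains at least $|\Omega|/(CR^d)$ sites at mutual distances greater than $2R+4$. The large-noise events used in (17) are independent at these sites. For large $\Xi$, this gives
$$K^{C_3R^d|\Omega|}\;\mathbb P(\Omega\subset U_0)^{\beta/2}\le L_0^{-\Gamma|\Omega|}.$$

Put $\Omega_{-1}=\Omega$. For $0\le j\le k$, choose a maximal subset $\Omega_j\subset\Omega_{j-1}$ with mutual distances greater than $2L_j$. By Lemma 7, $\mathbb P(\Omega\subset U_k)\le p_j^{|\Omega_j|}$ for each $j$.

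The numbers $\beta_j=\frac\beta{10}(4/5)^j$ sum to at most $\beta/2$. They satisfy $p_j^{\beta_j}=L_j^{-(\beta/10)\log L_0}\le L_j^{-\Gamma}$. The term indexed by $\Omega$ is therefore at most
$$L_0^{-\Gamma|\Omega_{-1}|}\prod_{j=0}^kL_j^{-\Gamma|\Omega_j|}.$$

We sum over $\Omega_{-1},\Omega_0,\dots$ in this order, with the convention $L_{-1}=L_0$. By maximality, $\Omega_{j-1}\subset B(\Omega_j,2L_j)$. For fixed $\Omega_j$,
$$\sum_{\Omega_{j-1}}\big(eL_{j-1}^{-\Gamma}\big)^{|\Omega_{j-1}|}\le\big(1+eL_{j-1}^{-\Gamma}\big)^{\Delta(1+2L_j)^d|\Omega_j|}\le e^{|\Omega_j|}.$$
The last sum is that of $(eL_k^{-\Gamma})^{|\Omega_k|}$ over nonempty $\Omega_k\subset B(c,2L_k)$. It is at most $CL_k^{d-\Gamma}\le L_k^{-\Gamma/2}$. ∎

### 5.3 Number of near-optimal cells

The bound below does not depend on the mesh $\delta$. This keeps T2 efficient as the accuracy increases.

**Lemma 9.** *Fix a set $\mathcal K$ of $m\ge1$ indices and $\delta\in(0,2]$, and put $t=K^3m\delta^2$. Let $N(\mathcal K,\delta)$ be the number of cubes of the lattice $\delta\mathbb Z^{\mathcal K}$ that contain $(g_h(x))_{h\in\mathcal K}$ for some $t$-optimal $x$. Then*
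$$\mathbb E\,N(\mathcal K,\delta)\le K^{Cm}.$$

*Proof.* Condition on the observations outside $\mathcal K$. For $i\in\mathbb Z^{\mathcal K}$, let $\Sigma_i$ be the set of pairs $(y,z)\in\mathbb R^{\mathcal K}\times\mathbb R^{\mathcal K}$ with two properties: $y\in i+[0,1)^{\mathcal K}$, and some $t$-optimal $x$ for $y$ has $|z_h-g_h(x)|\le\delta$ for all $h\in\mathcal K$. The section of $\Sigma_i$ at such a $y$ has volume at least $\delta^mN$.

Take two points $(y,z)$ and $(y',z')$ of $\Sigma_i$ with $y+z=y'+z'$. Put $u=z'-z=y-y'$. The corresponding values of $g_h$ differ by $u_h-\epsilon_h$, where $|\epsilon_h|\le2\delta$. Thus (14) reads
$$\sum_h\omega_h(u_h-\epsilon_h)u_h\le2t .$$
By (3), $K_h^{-1}\le\omega_h\le K$ with $K_h=CK^3(1+|i_h|)^3$. Consequently,
$$\sum_hu_h^2/K_h\le4t+4Km\delta^2\le8K^3m\delta^2 .$$

Each section of $\Sigma_i$ with $y+z$ fixed therefore lies in an ellipsoid of volume at most $\prod_h(CK^{3/2}K_h^{1/2}\delta)$. The vector $y+z$ ranges over a cube of side $C$, and the map $(y,z)\mapsto(y+z,z)$ preserves volume. Using the density bound in (5), we get
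$$\delta^m\,\mathbb EN\le\sum_i\prod_{h\in\mathcal K}\Big(K^C(1+|i_h|)^{3/2}e^{-|i_h|}\delta\Big)\le K^{Cm}\delta^m.\qquad∎$$

*Proof of Theorem 2.* We first bound the cost of one test, then sum over all tests, and finally bound the last scale.

*Cost of one test.* Consider a test at stage $k+1$ that passes T1. Put $\mathcal K=\mathcal F(B(\Omega,R))$ and $m=|\mathcal K|$. By Assumption 2, every site lies in some scope. Hence $|\Omega|/\Delta\le m\le CR^d|\Omega|$, and $8t_j\le K^3m\delta_j^2$.

The scopes indexed by $\mathcal K$ lie in $A$. For each corner $a$ given by (B2), the vector $(g_h(x(a)))_{h\in\mathcal K}$ therefore lies in one of the $N(\mathcal K,\delta_j)$ cubes of Lemma 9. We bound the number of corners that share a cube.

The center of a patch of level $i\in[1,k]$ is at distance greater than $L_i/2$ from $U_k$. Hence no such patch, and no update after Stage 0, meets $B(\Omega,R)$. This has two consequences:

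- The intervals on $\Omega$ have length at least $1/K$.
- Every $v\in B(\Omega,R)\setminus\Omega$ lies in the patch of level 0 and has $\kappa_v=1/K$.

Let two corners $a,a'$ share a cube, and put $u=x(a)-x(a')$. This vector is supported in $\Lambda$ and is a subsolution on $\Lambda\setminus\Omega$. With $u'=u_{\Lambda\setminus\Omega}$, Corollary 1 gives
$$K^{-1}\|u_{B(\Omega,R)\setminus\Omega}\|^2\le u'^\top Hu'\le-u'^\top Hu_\Omega\le CK^2\|u_{\partial\Omega}\|\,\|u_\Omega\| .$$
Thus $\|u_{B(\Omega,R)}\|\le K^4\|u_\Omega\|$. Inequality (7) now yields
$$\|u_\Omega\|^2\le Cm\delta_j^2+\theta^RK^8\|u_\Omega\|^2 .$$
Since $\theta^RK^8\le1/2$, we get $\|a-a'\|\le C\sqrt m\,\delta_j$.

The corners form a grid in dimension $|\Omega|$ with spacings at least $\delta_j/(2K)$. By comparing volumes, at most $(CK\sqrt{m/|\Omega|})^{|\Omega|}\le K^{C|\Omega|}$ of them share a cube. Each corner belongs to at most $2^{|\Omega|}$ cells, and each kept cell produces $3^{|\Omega|}$ corners in the next round.

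There are at most $C\log^2L$ rounds. Each evaluation of $\Phi$, and each of the other steps, costs at most $L^C$. The whole test therefore costs at most
$$L^CK^{C|\Omega|}\sum_jN\big(\mathcal F(B(\Omega,R)),\delta_j\big).$$

*Total cost of the tests.* Let $T_{c,k}$ be the work done for the site $c$ at stage $k+1$, including the check for isolation. It is zero unless $c\in U_k$. Put $s=1/(1+\gamma)$. For each fixed set $\Omega$, Hölder's inequality and Lemma 9 give
$$\mathbb E\big[N^s\,\mathbf 1_{\Omega\subset U_k}\big]\le K^{CR^d|\Omega|}\,\mathbb P(\Omega\subset U_k)^{1-s}.$$
The function $t\mapsto t^s$ is subadditive. Lemmas 7 and 8, with $\beta=1-s$ and $\Gamma$ a large constant, therefore give
$$\mathbb E\,T_{c,k}^s\le L_k^Cp_k+L_k^C\!\!\sum_{\emptyset\neq\Omega\subset B(c,2L_k)}\!\!K^{CR^d|\Omega|}\,\mathbb P(\Omega\subset U_k)^{1-s}\le L_k^{-1}.$$
Thus $T=\sum_{c,k}T_{c,k}$ satisfies $\mathbb E\,T^s\le n$. By Markov's inequality, $T\le(2n/\nu)^{1+\gamma}$ with probability at least $1-\nu/2$. Stage 0 costs at most $nK^{CR^d}$.

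*The last scale.* Let $\bar k$ be the least index with $np_{\bar k}\le\nu/2$. By Lemma 7, with probability at least $1-\nu/2$, the algorithm stops at a stage $k\le\bar k$. If $\bar k\ge1$, minimality gives $p_{\bar k}\ge(\nu/2n)^{25/16}$. Hence
$$\lambda_k\ge\min\{1/K,(\nu/2n)^7\},\qquad L_k\le\max\Big\{L_0,\;e^{\frac54\sqrt{\log(2n/\nu)}}\Big\}. \tag{19}$$
At termination every scope meets a patch, so $|y_h|\le L_k$ for all $h$. The output step then costs at most $n(L_k\log(2/\varepsilon))^C$. By (19), this is within the stated bound. ∎

## 6 Applications

### 6.1 Convergence of AIRLS to the global optimum

Fix a decomposition of $x$ into blocks such that each $g_h$ is affine in each block. One sweep of AIRLS in a box $D$ visits the blocks in turn. It minimizes $\sum_hW_hr_h^2$ over the current block within $D$. The weights are evaluated at the current point:
$$W_h=\rho_h'(r_h)/r_h=q_h\sigma^{q-q_h}(r_h^2+\alpha\sigma^2)^{q_h/2-1}.$$

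**Corollary 2.** *On the event of Theorem 2, run AIRLS in the final box $D_k$ from any starting point. Each sweep $x\mapsto x^+$ satisfies*
$$\hat G(x^+)-\min_X\hat G\le\frac{\hat G(x)-\min_X\hat G}{1+(\nu/n)^8/C'},$$
*where $C'$ is independent of $n$ and $\nu$.*

*Proof.* We use the sufficient-decrease argument of Luo and Tseng (1993). Write $L=L_k$. The function $t\mapsto\rho_h(\sqrt t)$ is concave. Hence $\frac12\sum_hW_hr_h^2$, plus a constant, majorizes $f$ and is tangent to it at the current point.

The weights lie in $[L^{-C},L^C]$. By Assumption 2, so do the eigenvalues of each block Hessian of the majorant. Therefore
$$f(x)-f(x^+)\ge L^{-C}\|x^+-x\|^2 .$$
Each partial derivative of $f$ involves at most $C$ variables. Summing the optimality conditions of the block problems thus gives
$$\nabla f(x^+)^\top(x^+-\hat x)\le L^C\|x^+-x\|\,\|x^+-\hat x\| .$$
Strong convexity turns this into $f(x^+)-f(\hat x)\le L^C\lambda_k^{-1}\|x^+-x\|^2$. Combine this with the decrease above and with (19). ∎

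### 6.2 Error variance

The estimate computed by Algorithm 1 has a dimension-free error at every site.

**Corollary 3.** *Under Assumptions 1 and 2, $\mathbb E(\hat x_v-x_v^\star)^2\le C\sigma^2$ for every $v$.*

*Proof.* Apply Lemma 2 with $x^\circ=x^\star$ and $m\to\infty$. Then use Minkowski's inequality in $L^{2/q}$ and polynomial growth. ∎

### 6.3 Identification of shared parameters

In system identification, a few parameters enter all the relations, which violates Assumption 1. Let $g_h(x,\vartheta)$ be multiaffine, with $\vartheta\in[-1,1]^b$ and $b\le\Delta$. Let the data be generated as in (1) from $(x^\star,\vartheta^\star)$.

**Corollary 4.** *Suppose that Assumptions 1 and 2 hold for each fixed $\vartheta$, and that (6) holds with $c_0$ small enough. Suppose also that the excitation condition*
$$\sum_{h\text{ leading}}|g_h(x,\vartheta)-g_h(x^\star,\vartheta^\star)|^q\ge n\mu^q\|\vartheta-\vartheta^\star\|^q$$
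*holds for all $(x,\vartheta)$. Then, with probability at least $1-\nu-1/n$, one can find a pair whose value of $\hat G$ is within $\varepsilon$ of the joint global minimum in $\mathrm{poly}(n,1/\varepsilon,1/\nu)$ operations.*

*Proof.* By Chebyshev's inequality, $f(x^\star,\vartheta^\star)\le\sigma^q\sum_h(1+|\xi_h|^q)\le Cn\sigma^q$ with probability at least $1-1/n$. The excitation condition then places every optimal $\vartheta$ within $C\sigma$ of $\vartheta^\star$.

As in (4), the second derivative of $f$ in each parameter is at most $CKn$. Take a parameter grid of mesh $\min\{\sigma,(\varepsilon\sigma^q/(CKn))^{1/2}\}$. By rounding, it contains a point within $C\sigma$ of $\vartheta^\star$ at which $\min_x\hat G$ is within $\varepsilon/2$ of the joint minimum.

At every grid point within $C\sigma$ of $\vartheta^\star$, the residuals at $x^\star$ are shifted by at most $C\sigma$. Hence (5) still holds, and Theorem 2 applies. Run Algorithm 1 at every grid point, with failure probability $\nu$ divided by the grid size and with polynomially small accuracy parameter. Abort any run that exceeds the bound of Theorem 2, and return the best pair found. A union bound completes the proof. ∎

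## 7 Conclusions

On networks of polynomial growth, stable identifiability makes multiaffine MLE tractable at a noise level that does not decrease with the dimension. A unique critical point is not needed on the whole domain. A box on which that property holds can be computed from the data in near-linear time, and it contains the global optimizer.

The result has several limits. The constants are very conservative, and we make no claim about practical running times. For non-Gaussian noise, it concerns the smoothed objective (2). With mixed exponents, it needs the relations with the largest exponent to identify the model. Each relation must also carry its own random observation. Exponents outside $[1,2]$, networks of exponential growth and large noise levels remain open.

## Appendix

### Details of Example 2

Up to a constant, one pair contributes $(s-y_1)^2+(t-y_2)^2+(st-y_3)^2$ to $f$. At $y=(0,0,3)$, this is at least $2st+(st-3)^2$, which is decreasing in $st$ on $[-1,1]$. The global minimizers are thus $\pm(1,1)$, and both partial derivatives are nonzero there. For nearby $y$, both corners remain strict local minima, and one of them is the global minimizer.

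Restrict further to the nonempty open set on which
$$y_1>0,\qquad y_1+y_2<0,\qquad y_2+y_1y_3>0 .$$
The global minimizer is then $(-1,-1)$. Starting from $(0,0)$, the AIRLS updates are
$$s\leftarrow\min\Big\{1,\frac{y_1+y_3t}{1+t^2}\Big\},\qquad t\leftarrow\min\Big\{1,\frac{y_2+y_3s}{1+s^2}\Big\}.$$
They keep $s\ge y_1$ and $t\ge0$, so they never approach $(-1,-1)$.

The pairs are independent, and each has data in this open set with a fixed positive probability. The Chernoff bound gives the claim.

### Details of Example 3

Barahona (1982) proves that minimizing $-\sum J_{ij}s_is_j$ over spins $s_i=\pm1$ on a two-layer grid, with $J_{ij}\in\{-1,0,1\}$, is NP-hard.

Give each vertex two variables $s_i,t_i$, with residuals $s_i$, $t_i$ and $s_it_i-60$. Give each edge with $J_{ij}\ne0$ the residual $s_i-J_{ij}s_j$. Assumptions 1 and 2 hold with $d=3$ and $\mu=1$.

Any $(s_i,t_i)$ is within $\ell_1$ distance $4(1-s_it_i)$ of one of the corners $\pm(1,1)$. Moving to that corner lowers $(s_it_i-60)^2$ by at least $118(1-s_it_i)$. The sum of the other squared residuals has partial derivatives bounded by 26, so it rises by at most $104(1-s_it_i)$.

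Every minimizer therefore has $s_i=t_i=\pm1$. At such points, the objective equals a constant minus $2\sum J_{ij}s_is_j$. Rounding any point within $1/2$ of a minimizer in each coordinate yields a ground state.
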